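\documentclass{siamltex}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Halve}{\textsc{Halve}}

\begin{document}

\title{A nested-stepsize PALM algorithm with polylogarithmic complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stepsizes that depend on the iteration history, such as the spectral ones used in Dictionary Learning, speed up the Proximal Alternating Linearized Minimization (PALM) method in practice. We ask how much the choice of stepsizes can achieve in principle. We construct a deterministic rule with which PALM solves every convex composite problem to accuracy $\varepsilon$ in a number of iterations that is polynomial in $\log(1/\varepsilon)$. The error therefore decays faster than any power of the iteration count, without momentum, rejected steps or growth conditions. The degree of the polynomial depends only on the number of directions in which the objective fails to be strongly convex, and these directions need not be known. The result appears to be new even for the gradient method. Spectral stepsizes and predetermined schedules, by contrast, are limited to algebraic worst-case rates in two variables. For matrix and tensor-train Dictionary Learning we deduce local linear convergence with only polylogarithmic dependence on a fixed number of small eigenvalues.
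\end{abstract}

\begin{keywords}
Alternating minimization, Proximal gradient algorithms, Long stepsizes, Iteration complexity, Subgradient flow, Dictionary Learning
\end{keywords}

\begin{AMS}
65K05, 90C25, 90C60, 15A23.
\end{AMS}

\section{Introduction}
Many models in data analysis minimize a smooth function of several blocks of variables plus one non-smooth term per block. The Proximal Alternating Linearized Minimization (PALM) method \cite{BST} visits the blocks in turn and takes a proximal gradient step in each. With the usual stepsizes, given by Lipschitz constants, its error on convex problems is $O(1/N)$ after $N$ iterations \cite{ST}. A Kurdyka--\L{}ojasiewicz inequality gives better estimates, but these are still algebraic when its exponent exceeds $1/2$ \cite{AB,BST}.

Motivated by Dictionary Learning (DL), Brandoni, Porcelli and Simoncini \cite{BPS} proposed to keep the iteration and to compute longer stepsizes from its history. Their method, sPALM, uses the Barzilai--Borwein formulas \cite{BB} in each block. They proved that the convergence properties of PALM are retained, and observed a clear gain in experiments. Their work leaves open whether history-dependent stepsizes can improve the \emph{rate} of PALM, and by how much.

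For a single block, acceleration by stepsizes has been studied intensively. The silver schedule gives the rate $O(N^{-1.271\ldots})$ for the gradient and proximal gradient methods \cite{AP,BA}, and no predetermined schedule has a better dimension-free exponent \cite{JH}. Adaptive and random stepsizes raise the exponent to $1.275$ and to about $1.277$ \cite{Div,GSW}. Much faster rates are known under structural hypotheses. Kelner et al.\ \cite{KMSSVY} interleave long and short steps recursively, for sums of well-conditioned functions acting on orthogonal subspaces. Davis, Drusvyatskiy and Jiang \cite{DDJ} obtain local nearly linear convergence for smooth, possibly nonconvex, functions with fourth-order growth. These two papers are the closest to ours. For several blocks, there are optimal constant stepsizes for a class of least squares problems \cite{PY} and numerically designed schedules \cite{KHG}.

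We show that in the convex case no structural hypothesis is needed. With a rule that we call \emph{nested PALM} (nPALM), every convex composite problem with $p$ blocks and $n$ variables is solved to relative accuracy $\varepsilon$ in
\[
\big(C\,p\,n\log(2/\varepsilon)\big)^{Cn^2}
\]
iterations, where $C$ is an absolute constant. The best error among the first $N$ iterates is thus $O(\exp(-N^{c}))$ for some $c=c(n)>0$. More generally, suppose that the objective has condition number $\kappa$ apart from $r$ unknown directions. Then $n$ can be replaced by $r$ at the price of a factor $\kappa$, and the ambient dimension disappears from the bound (Theorem~\ref{thm:main}). The rule uses positive stepsizes, needs no function values and never discards an iterate. To our knowledge, no stepsize rule was known to beat every algebraic rate on all smooth convex functions, even for $p=1$. Cutting plane methods also have logarithmic complexity in fixed dimension \cite{NY}, but they may query any point, whereas PALM only chooses how far to move.

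The mechanism is the following. A long step in a narrow valley produces a large gradient. The rule reduces this gradient by calling itself, which may require further long steps. We prove that the displacements of all simultaneously active calls form angles that are almost right or obtuse. Only $O(r)$ such vectors exist, so the recursion is shallow, however ill-conditioned the problem is.

Several ingredients are borrowed. Nested long and short steps appear in \cite{GK,KMSSVY}, geometrically decreasing steps in the subgradient method \cite{Gof}, and the greedy cancellation of error vectors in \cite{Spe}. We compare iterates with the continuous flow in the manner of \cite{NSV}. Angle conditions have also been used to bound the length of that flow \cite{DDDL}.

Section~\ref{sec:problem} states the problem and shows the limits of spectral and predetermined stepsizes. Section~\ref{sec:palm} relates PALM iterations to the subgradient flow. The new rule is defined and analyzed in Section~\ref{sec:npalm}, and applied to matrix and tensor-train DL in Section~\ref{sec:dl}. Section~\ref{sec:concl} discusses what remains open. Standard facts on the flow are collected in Appendix~\ref{app:flow}.

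\subsection*{Notation}
The Euclidean norm is $\|\cdot\|$, and $\prox_{\alpha f}(x)$ is the minimizer of $f(y)+\|y-x\|^2/(2\alpha)$ with respect to $y$. For a convex function $\Psi$ we write $\sigma(z)=\dist(0,\partial\Psi(z))$. The solution at time $t$ of $\dot w\in-\partial\Psi(w)$, $w(0)=z$, is denoted by $S_tz$. The letter $C$ stands for absolute constants.

\section{The convex problem and the limits of known stepsizes}\label{sec:problem}
We consider
\begin{equation}\label{eq:pb}
\min_{z\in\R^n}\ \Psi(z):=H(z)+\sum_{i=1}^pf_i(z_i),\qquad z=(z_1,\dots,z_p),\quad p\ge1,
\end{equation}
under the following hypotheses.

\vskip 0.05in
{\sc Assumption A}
\begin{description}
\item[(A1)] Each $f_i$ is proper, lower semicontinuous and convex.
\item[(A2)] $H$ is convex and differentiable, $\nabla H$ is $L$-Lipschitz, and the set $\Sigma$ of minimizers of $\Psi$ is nonempty.
\item[(A3)] There are an integer $r\ge1$, a number $\mu\in(0,L]$ and mutually orthogonal subspaces $E,Z$ with $\dim E\le r$, such that $\Psi$ is invariant under translations in $Z$ and $\Psi-\frac\mu2\dist(\cdot,E+Z)^2$ is convex. We set $\kappa=L/\mu$.
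\end{description}
\vskip 0.05in

\begin{remark}\label{rem:free}
Assumption A3 is no restriction, since it always holds with $E=\R^n$, $Z=\{0\}$, $r=n$ and $\kappa=1$. It serves to give a better bound when only a few directions are degenerate. The algorithm uses $L$, $r$ and $\kappa$, but not $E$ or $Z$.
\end{remark}
\vskip 0.05in

A \emph{PALM iteration} consists of the updates
\begin{equation}\label{eq:update}
z_i^+=\prox_{\alpha f_i}\big(z_i-\alpha\nabla_iH(z)\big),\qquad i=1,\dots,p,
\end{equation}
performed in this order. Each update has its own stepsize $\alpha>0$ and uses the most recent values of all blocks. The two usual ways of choosing long stepsizes cannot beat algebraic rates, even for $n\le2$. The second part of the next statement is classical.

\begin{proposition}\label{prop:limits}
Let $N\ge1$ and $f_i=0$.
\begin{description}
\item[i)] Run sPALM \cite{BPS} from $(1,1)$, with initial stepsizes $1\in[\alpha_{\min},\alpha_{\max}]$, on $H(x,y)=\frac12(x^2+y^2)-(1-\delta)xy$, where $\delta=1/(4N)$. After at most $N$ iterations the error is at least $1/(16N)$.
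\item[ii)] For any $N$ stepsizes fixed in advance there is $\lambda\in[0,1]$ such that, for $H(x)=\lambda x^2/2$ and $x_0=1$, the final error is at least $\frac12(2N+1)^{-2}$.
\end{description}
\end{proposition}
\begin{proof}
$i)$ Both partial Hessians equal $1$, so all spectral stepsizes equal $1$. They minimize $H$ exactly in the current block and pass the Armijo test. Hence $x_k\ge y_k=(1-\delta)^{2k}$, and $H(x_k,y_k)\ge\delta(1-\delta)^{4N}\ge\delta/4$ for $k\le N$.

$ii)$ We have $x_N=P(\lambda)$ with $\deg P\le N$ and $P(0)=1$. The polynomial $sP(s^2)$ has derivative $1$ at zero. By Bernstein's inequality its modulus reaches $1/(2N+1)$ on $[-1,1]$.
\end{proof}

\section{The PALM framework and the subgradient flow}\label{sec:palm}
Dividing $\Psi$ by $L$ only rescales the stepsizes. We therefore take $L=1$ in the algorithm, in the lemmas and in all proofs.

A \emph{state} is a pair $(z,g)$ with $g=\nabla H(z)+s$ and $s_i\in\partial f_i(z_i)$ for all $i$. Thus $g\in\partial\Psi(z)$ and $\sigma(z)\le\|g\|$. The update (\ref{eq:update}) provides the subgradient
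\begin{equation}\label{eq:sub}
s_i^+=(z_i-z_i^+)/\alpha-\nabla_iH(z)\in\partial f_i(z_i^+),
\end{equation}
which we store in place of $s_i$. In this way PALM maps states to states, and one iteration from any point produces an initial state.

Given a state and $\alpha>0$, let $\Delta_i\in\R^n$ be the displacement obtained by updating block $i$ alone, and let $\Delta=\sum_i\Delta_i$.

\begin{lemma}\label{lem:step}
We have $\|\Delta_i\|\le\alpha\|g_i\|$, and after the update of block $i$ alone the new subgradient satisfies $\|g^+\|\le(1+\alpha)\|g\|$. Moreover, for $h>0$ and $w\in{\rm dom}\,\partial\Psi$,
\begin{equation}\label{eq:step}
\|z-S_hw\|^2+\frac{2h}{\alpha}\langle\Delta,z-S_hw\rangle\le\|z-w\|^2+\frac{h\alpha}2\|g\|^2 .
\end{equation}
Both (\ref{eq:step}) and $\|\Delta\|\le\alpha\|g\|$ also hold for $\Delta=\prox_{\alpha\Psi}(z)-z$.
\end{lemma}
\begin{proof}
Let $f=\sum_if_i$ and $\tilde g=-\Delta/\alpha=\nabla H(z)+\tilde s$, where $\tilde s\in\partial f(z+\Delta)$. Monotonicity of $\partial f_i$ gives $\langle\tilde g_i-g_i,\tilde g_i\rangle\le0$, so $\|\tilde g_i\|\le\|g_i\|$. The vector $g^+$ is obtained from $g$ by replacing $g_i$ with $\tilde g_i$ and adding $\nabla H(z+\Delta_i)-\nabla H(z)$. This proves the first two bounds.

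Put $w'=S_hw$. By convexity,
\begin{align*}
\Psi(w')&\ge H(z)+\langle\nabla H(z),w'-z\rangle+f(z)+\langle s,\Delta\rangle+\langle\tilde s,w'-z-\Delta\rangle\\
&=\Psi(z)+\langle\tilde g,w'-z\rangle-\alpha\langle g-\tilde g,\tilde g\rangle\\
&\ge\Psi(z)+\tfrac1\alpha\langle\Delta,z-w'\rangle-\tfrac\alpha4\|g\|^2 .
\end{align*}
By (\ref{F2}), $\|z-w'\|^2+2h(\Psi(w')-\Psi(z))\le\|z-w\|^2$, and (\ref{eq:step}) follows. For the last assertion, apply the same argument with a single block and the splitting $\Psi=0+\Psi$.
\end{proof}

We shall use the following fact, which is immediate by induction.
\begin{quote}
$(*)$ If a nonnegative quantity starts at $0$, and each change takes its value $x$ to at most $x+a_l$ or to at most $\sqrt{x^2+b_l}$, with $a_l,b_l\ge0$, then its final value is at most $\sum a_l+(\sum b_l)^{1/2}$.
\end{quote}

\begin{lemma}\label{lem:short}
Let $\alpha\le1/(100p)$. From a state $(b,g^0)$, perform $N\ge1$ iterations with all stepsizes equal to $\alpha$, and let $(z^l,g^l)$ be the resulting states, with $z^0=b$. Set $t=N\alpha$ and $v^2=\frac1N\sum_{l=1}^N\|z^l-z^{l-1}\|^2/\alpha^2$. Then
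\begin{gather}
\Psi(b)-\Psi(z^N)\ge0.9\,tv^2,\qquad\|z^N-b\|\le tv,\qquad\frac1N\sum_{l=1}^N\|g^l\|^2\le(1.1v)^2,\label{eq:S1}\\
\|z^N-S_tb\|\le\sqrt\alpha\,\|g^0\|\,(t+1).\label{eq:S2}
\end{gather}
\end{lemma}
\begin{proof}
Let $d^l=z^l-z^{l-1}$. By (\ref{eq:sub}) and the descent lemma, iteration $l$ decreases $\Psi$ by at least $(1/\alpha-1/2)\|d^l\|^2$. The Cauchy--Schwarz inequality gives $\sum_l\|d^l\|\le tv$. By (\ref{eq:sub}) again, $g^l=-d^l/\alpha+e^l$, where each block of $e^l$ has norm at most $\|d^l\|$. Thus $\|e^l\|\le\sqrt p\,\|d^l\|$, and (\ref{eq:S1}) follows. Since $\Psi(b)-\Psi(z^N)\le\|g^0\|tv$, we also have $v\le\|g^0\|/0.9$.

The formula for $g^l$ says that $z^l=\prox_{\alpha\Psi}(z^{l-1}+\alpha e^l)$. Let $x_l=\|z^l-S_{l\alpha}b\|$. Lemma~\ref{lem:step} with $h=\alpha$ and the nonexpansiveness of the proximal map yield
\[
x_l\le\big(x_{l-1}^2+\tfrac32\alpha^2\|g^{l-1}\|^2\big)^{1/2}+\alpha\|e^l\| .
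\]
By $(*)$, $x_N\le\alpha\sqrt p\,tv+\sqrt{3/2}\,\big(\alpha\|g^0\|+1.1\sqrt{\alpha t}\,v\big)$. Now use $\sqrt{\alpha p}\le0.1$, $\sqrt t\le(t+1)/2$ and the bound on $v$.
\end{proof}

\section{The nested PALM algorithm (nPALM)}\label{sec:npalm}
The rule is built on the recursive procedure \Halve$(\theta)$ in Algorithm~\ref{alg:halve}, which runs PALM until $\|g\|$ has been halved. We fix
\[
K=10^5r ,
\]
and we always require $1/\theta$ to be an integer not smaller than $K^2$. The parameters of a call are
\[
\alpha_0=\frac{\theta^2}{4pK^2},\qquad\tau_j=2^j\lceil\kappa\rceil p^2\theta^{-7}\quad(j\ge0),
\]
and, for $j\ge1$,
\begin{gather*}
\theta_j=\frac\theta{j^2},\qquad\lambda_j=\Big(\frac{4K}{\theta_j}\Big)^2,\qquad m_j=p^2\lambda_j^2,\qquad\alpha_j=\frac{p\tau_j}{m_j},\qquad\beta_j=\frac{\theta_j}{(pK)^2},\\
\nu_j=1+\lfloor\log_2(3\alpha_j)\rfloor,\qquad\theta_j'=\frac{\theta_j}{\nu_jpK^2}.
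\end{gather*}
The numbers $m_j$, $\tau_0/\alpha_0$ and $1/\theta_j'$ are integers. Since $j^82^{-j}\le1.1\cdot10^5$, we have $\alpha_j\ge1$ for all $j\ge1$.

\begin{algorithm}[ht]
\caption{\Halve$(\theta)$\label{alg:halve}}
\begin{algorithmic}[1]
\STATE {\bf Input}: the current state $(z,g)$, with $g\neq0$. Set $\Gamma=\|g\|$.
\FOR{$k=0,1,2,\dots$ (\emph{round $k$})}
\FOR{$j=k,k-1,\dots,1$ (\emph{phase $j$})}
\STATE Set $b=z$ and $\omega=0$.
\REPEAT
\STATE Compute $\Delta_1,\dots,\Delta_p$ for the stepsize $\alpha_j$. Choose $i$ minimizing $\langle\Delta_i,\,z-b+\lambda_j\omega\rangle$, and set $\omega\leftarrow\omega+\Delta_i-\Delta/p$.
\STATE \emph{Long iteration}: perform a PALM iteration with stepsize $\alpha_j$ in block $i$ and $\beta_j$ in the other blocks. Advance the clock by $\alpha_j/p$.
\STATE {\bf while} $\|g\|>K\Gamma$ {\bf do} \Halve$(\theta_j')$
\UNTIL{the phase has lasted at least $\tau_j$}
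\ENDFOR
\REPEAT
\STATE \emph{Short iteration (phase $0$)}: perform a PALM iteration with stepsize $\alpha_0$ in all blocks. Advance the clock by $\alpha_0$.
\STATE {\bf if} $\|g\|\le\Gamma/2$ {\bf then return}
\UNTIL{the phase has lasted at least $\tau_0$ and $\|g\|\le K\Gamma$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The state and the clock are shared by all calls, and all other variables are local. Durations always refer to the clock and include nested calls. The method \emph{nPALM} calls \Halve$\big((K\ell)^{-2}\big)$ for $\ell=1,2,\dots$, and stops if $g=0$ between two of these calls. The constants are chosen to keep the proofs short.

\begin{remark}\label{rem:ties}
Besides the work of PALM, an iteration needs one evaluation of $\nabla H$ and at most $p$ proximal maps. For $p=1$ the method is the proximal gradient method, and its stepsizes depend only on the past norms $\|g\|$. In all the proofs below, ties in the choice of $i$ and in the tests on $\|g\|$ may be broken arbitrarily.
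\end{remark}
\vskip 0.05in

We first show that a call stays close to the flow, and that the flow keeps moving for as long as the call lasts. Let $a$ be the starting point of a call and $\Gamma$ its initial subgradient norm. We call it \emph{faithful} if each iterate $z$ reached during the call, including those of nested calls, satisfies
\begin{align}
\|z-S_ta\|&\le3\theta\Gamma(t+1),\label{I1}\\
\|S_ta-a\|&\ge\Gamma t/200\qquad\text{if }t\ge1,\label{I2}
\end{align}
where $t$ is the time elapsed since the call started. Comparing (\ref{I2}) with (\ref{F4}), we see that in a faithful call
\begin{equation}\label{I3}
t\le\max\{1,\ 800\|a-u\|/\Gamma\}\qquad\text{whenever }\sigma(u)\le\Gamma/400 .
\end{equation}
Termination has not been proved yet, so the next three lemmas refer to any finite initial part of a run.

\begin{lemma}\label{lem:long}
Consider a phase $j\ge1$ of a call, starting at $b$. Suppose that the calls made in this phase are faithful, and that there is a point $u$ with $\sigma(u)\le2\Gamma$ and $\|b-u\|\le\Gamma\tau_j$. Then each iterate $z$, reached at time $t$ after the start of the phase, satisfies
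\[
t\le2\tau_j,\qquad\|z-S_tb\|\le\theta_j\Gamma\tau_j .
\]
\end{lemma}
\begin{proof}
We drop the index $j$, except in $\theta_j$. Put $h=\alpha/p=\tau/m$ and $\rho=\alpha K\Gamma$, so that $m\rho=pK\Gamma\tau$. The phase has at most $m$ long iterations of its own. Each starts from a state with $\|g\|\le K\Gamma$, so $\|\Delta\|\le\rho$.

\emph{Step 1: one long iteration.} Let it lead from $(z,g)$ to $(z^+,g^+)$. We apply Lemma~\ref{lem:step} to each update and use $(1+\beta)^p\le1.01$. The blocks before $i$ move by at most $1.01p\beta K\Gamma$ in total. This changes the displacement of block $i$ by at most $1.01p\beta\rho$. All later subgradients have norm at most $1.01(1+\alpha)K\Gamma\le2.02\rho$, so the blocks after $i$ move by at most $2.02p\beta\rho$. Hence
\begin{equation}\label{eq:kick}
\|z^+-z-\Delta_i\|\le5p\beta\rho,\qquad\|z^+-z\|\le1.5\rho,\qquad\|g^+\|\le3\rho .
\end{equation}

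\emph{Step 2: the calls that follow it.} Let $a_l$, $\Gamma_l$ and $t_l$ be the starting points, initial norms and durations of the calls in the subsequent while loop. Then $K\Gamma\le\Gamma_l\le3\rho$ and $\Gamma_{l+1}\le\Gamma_l/2$. So there are at most $\nu$ of them, and $\sum_l1/\Gamma_l\le2/(K\Gamma)$.

The calls with $\Gamma_l\ge400K\Gamma$ come first. We claim that they satisfy $\Gamma_l(t_l+1)\le1606\rho$. Suppose that this holds for the calls before $l$, and let $s$ be their total duration. By (\ref{I1}) and (\ref{F1}),
\[
\|a_l-S_sz^+\|\le3\theta'\nu\cdot1606\rho\le\rho/2 ,
\]
so $\|a_l-S_sz\|\le2\rho$. Since $\sigma(S_sz)\le K\Gamma$, (\ref{I3}) gives $\Gamma_l(t_l+1)\le1600\rho+2\Gamma_l$, which proves the claim. The remaining calls satisfy $\Gamma_l(t_l+1)\le400K\Gamma t_l+3\rho$.

Summing over the long iterations, the errors (\ref{I1}) of all calls made by the phase up to time $t$ total at most
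\begin{equation}\label{eq:children}
3\theta'(1606\,\nu m\rho+400K\Gamma t)\le\theta_j\Gamma(4818\,\tau+1200\,t)/K .
\end{equation}

\emph{Step 3: distance from the flow.} The curve $w=S_tb$ has speed at most $K\Gamma$. We follow the quantity
\[
U=\big(\|z-w\|^2+\lambda^{-1}\|\lambda\omega+w-b\|^2\big)^{1/2},
\]
which is initially zero. In a long iteration, let $w'=S_hw$ and $\xi=\Delta_i-\Delta/p$. Then $\|\xi\|\le\rho$, and the choice of $i$ ensures $\langle\xi,z-b+\lambda\omega\rangle\le0$. Using (\ref{eq:step}) in the first line,
\begin{align*}
\|z+\Delta_i-w'\|^2&\le\|z-w\|^2+2\langle\xi,z-w'\rangle+2\rho^2,\\
\lambda^{-1}\|\lambda(\omega+\xi)+w'-b\|^2&\le\lambda^{-1}\|\lambda\omega+w'-b\|^2+2\langle\xi,\lambda\omega+w'-b\rangle+\lambda\rho^2 .
\end{align*}
When these are added, $w'$ cancels from the inner products, and what remains of them is nonpositive. By (\ref{eq:kick}), the long iteration thus takes $U$ to at most
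\[
\big((U+K\Gamma h/\sqrt\lambda)^2+(\lambda+2)\rho^2\big)^{1/2}+5p\beta\rho .
\]
By (\ref{F1}), a nested call that has lasted $t_l$ increases $U$ by at most its error (\ref{I1}) plus $K\Gamma t_l/\sqrt\lambda$. From $(*)$ and (\ref{eq:children}),
\begin{align}
\|z-S_tb\|&\le\sqrt{m(\lambda+2)}\,\rho+\frac{K\Gamma t}{\sqrt\lambda}+5mp\beta\rho+\frac{\theta_j\Gamma(4818\,\tau+1200\,t)}K\nonumber\\
&\le\theta_j\Gamma(\tau+t)/3 .\label{eq:track}
\end{align}
Here the first three terms are at most $0.26\,\theta_j\Gamma\tau$, $\theta_j\Gamma t/4$ and $5\theta_j\Gamma\tau/K$, respectively.

\emph{Step 4: duration.} A long iteration starts before time $\tau$. Suppose that the $l$th call after it starts at a time $s\le2\tau$. By (\ref{eq:track}), $\|a_l-S_su\|\le2\Gamma\tau$. Also $\sigma(S_su)\le2\Gamma\le\Gamma_l/400$, so (\ref{I3}) gives $t_l\le1+1600\Gamma\tau/\Gamma_l$. By induction on $l$, the time never exceeds
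\[
\tau+h+\nu+3200\,\tau/K\le2\tau ,
\]
where we used $h+\nu\le4\alpha\le4\tau/\lambda^2$. Together with (\ref{eq:track}), this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:faithful}
Every call is faithful.
\end{lemma}
\begin{proof}
A call performs an iteration before it makes another call. A finite part of a run therefore has a finite tree of calls. By induction from the leaves, we may assume that all calls nested in the given one are faithful. Let $s_k$ be the time at which round $k$ starts, and let $\gamma_k=\sigma(S_{s_k}a)\le\Gamma$.

\emph{Step 1: the phases.} We show, phase by phase, that:
\begin{description}
\item[(a)] if phase $j$ of round $k$ starts at $b$, there is a point $u$ with
\[
\|b-u\|\le4\theta\Gamma\tau_j,\qquad\sigma(u)+\|b-u\|/\tau_j\le\gamma_k+8\theta\Gamma;
\]
\item[(b)] this phase lasts at most $2\tau_j$;
\item[(c)] if it ends at $z$ after time $s$, without a return, then $\|z-S_sb\|\le\theta\Gamma s$.
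\end{description}

By (b) and (c) for the earlier rounds, we have $s_k\le4\tau_k$, and round $k$ starts within $\theta\Gamma s_k$ of $u=S_{s_k}a$. This gives (a) for $j=k$, with $\gamma_k+4\theta\Gamma$ on the right.

For $j\ge1$, (a) and Lemma~\ref{lem:long} imply (b) and (c). For the next phase take $u'=S_sb$. It lies within $\theta_j\Gamma\tau_j=2\theta_j\Gamma\tau_{j-1}$ of the new starting point. Since $s\ge\tau_j$, (\ref{F3}) gives $\sigma(u')\le\sigma(u)+\|b-u\|/\tau_j$. So the second quantity in (a) grows by at most $2\theta_j\Gamma$. As $\sum_j2\theta_j\le4\theta$, (a) holds throughout the round.

For $j=0$, (\ref{eq:S2}) bounds the distance from $S_sb$ at any time $s$ of the phase by $\theta\Gamma(s+1)/2$. This gives (c). For $s\ge\tau_0$, (\ref{eq:S1}) and the subgradient inequalities at $b$ and at $u$ give
\[
0.9\,sv^2\le\Psi(b)-\Psi(z)\le K\Gamma\|b-u\|+\sigma(u)\big(\|b-u\|+sv\big).
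\]
Hence $0.9v^2\le4(K+2)\theta\Gamma^2+\sigma(u)v$, and therefore
\begin{equation}\label{eq:v}
v\le1.12\,\gamma_k+0.01\,\Gamma .
\end{equation}
If the phase had not ended by time $2\tau_0$, half of its subgradients up to that time would have norm at least $K\Gamma$. Then $1.1v\ge K\Gamma/\sqrt2$, contrary to (\ref{eq:v}). This proves (b).

\emph{Step 2: proof of (\ref{I1}).} By (\ref{F1}), the errors of successive phases add up. The completed phases contribute at most $\theta\Gamma t$. If the current phase is phase $0$, it contributes at most $\theta\Gamma(t+1)/2$. Otherwise we are in a round $k\ge1$, so $t\ge\tau_{k-1}$, and the current phase contributes at most $\theta\Gamma\tau_k\le2\theta\Gamma t$.

\emph{Step 3: proof of (\ref{I2}).} Suppose that round $0$ has run for a time $s\ge1/2$ without a return. All its subgradients then have norm at least $\Gamma/2$, so $v\ge\Gamma/2.2$. By (\ref{eq:S1}), $\Gamma\|z-a\|\ge\Psi(a)-\Psi(z)\ge0.18\,\Gamma^2s$. With (\ref{I1}) we obtain
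\[
\|S_sa-a\|\ge\Gamma s/6 .
\]
If $t\ge1$ belongs to round $0$, take $s=t-\alpha_0\ge t/2$. During round $k$ we have $t\le8\tau_k$, so in round $1$ we may take $s=\tau_0\ge t/16$. In both cases (\ref{F5}) gives $\|S_ta-a\|\ge\Gamma t/192$.

Now let $t$ belong to a round $k\ge2$. Phase $0$ of round $k-1$ ended without a return, so $v\ge\Gamma/2.2$ in that phase. By (\ref{eq:v}), $\gamma_{k-1}\ge\Gamma/3$. For $s=s_{k-1}\ge\tau_{k-2}\ge t/32$, (\ref{F4}) gives $\|S_sa-a\|\ge\Gamma s/3$. Again (\ref{F5}) yields $\|S_ta-a\|\ge\Gamma t/192$.
\end{proof}

The next lemma is the geometric core of the analysis. It is the only place where Assumption~A3 is used.

\begin{lemma}\label{lem:depth}
At most $3r$ calls are active at the same time.
\end{lemma}
\begin{proof}
Suppose that a call starts at $z$ while $q\ge1$ others are active. Number these from the outermost one. Let $a_i$, $\Gamma_i$ and $t_i$ be their starting points, initial norms and elapsed times. Each has completed its round $0$, so $t_i\ge\kappa K^{14}$. Set
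\[
c_i=z-a_i,\qquad d_i=\Gamma_it_i .
\]
By (\ref{I1}), (\ref{I2}) and (\ref{F1}),
\begin{equation}\label{eq:chord}
\|z-S_{t_i}a_i\|\le6d_i/K^2,\qquad d_i/250\le\|c_i\|\le2d_i .
\end{equation}

Let $i<l$, so that $\Gamma_l\ge K\Gamma_i$. By (\ref{I1}), the point $u=S_{t_i-t_l}a_i$ lies within $6d_i/K^2$ of $a_l$, and $\sigma(u)\le\Gamma_i$. Applying (\ref{I3}) to call $l$ gives $d_l\le4800\,d_i/K^2$. Hence
\begin{equation}\label{eq:small}
\|c_l\|\le24\|c_i\|/K .
\end{equation}
Next, call $l$ has barely increased the distance from $a_i$:
\begin{align*}
\|c_i\|&\le\|z-S_{t_l}a_l\|+\|S_{t_l}a_l-S_{t_l}a_i\|+\|S_{t_l}a_i-a_i\|\\
&\le6d_l/K^2+\|a_l-a_i\|+d_l/K\ \le\ \|c_i-c_l\|+251\|c_l\|/K .
\end{align*}
Move the last term to the left, square, and use (\ref{eq:small}). This gives
\begin{equation}\label{eq:angle}
\langle c_i,c_l\rangle\le\tfrac12\|c_l\|^2+\frac{251}K\|c_i\|\|c_l\|\le\frac{263}K\|c_i\|\|c_l\| .
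\end{equation}

We now show that each $c_i$ is close to $E$. All subgradients of $\Psi$ are orthogonal to $Z$, hence so is $y=S_{t_i}a_i-a_i$. By A3, applied to the least-norm subgradients at $a_i$ and at $S_{t_i}a_i$,
\[
\dist(y,E)^2=\dist(y,E+Z)^2\le2\kappa\Gamma_i\|y\|\le2\kappa d_i^2/t_i .
\]
With (\ref{eq:chord}) we get $\dist(c_i,E)\le7d_i/K^2\le\|c_i\|/K$.

Let $e_i$ be the normalized orthogonal projection of $c_i$ onto $E$, and let $x_{il}=\langle e_i,e_l\rangle$. By (\ref{eq:angle}), $x_{il}\le\delta:=300/K=0.003/r$ for $i\neq l$. We finish with the standard bound for spherical codes \cite{DGS}. The matrix $(x_{il})$ is positive semidefinite, with trace $q$ and rank at most $r$. So $\sum x_{il}\ge0$ and $\sum x_{il}^2\ge q^2/r$, and therefore
\[
\frac{q^2}r-\delta q^2\le\sum_{i,l}(x_{il}+1)(x_{il}-\delta)\le2q .
\]
Thus $q\le2r/0.997<3r$.
\end{proof}

We can now bound the cost of one call.

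\begin{theorem}\label{thm:halve}
Let Assumption A hold, and call \Halve$(\theta)$ from a state $(a,g)$ with $g\neq0$. Put
\[
J=\log_2\max\Big\{2,\ \frac{1600\,L\dist(a,\Sigma)}{\|g\|}\Big\},\qquad\Theta=\frac{(pK^2J^3)^{3r}}\theta .
\]
The call returns after at most $4\kappa\Theta^{12r+5}$ PALM iterations. Each of its iterates $z$ satisfies
\begin{equation}\label{eq:fejer}
\|z-u\|\le\|a-u\|+2400\,\theta\big(\dist(a,\Sigma)+\|g\|/L\big)\qquad\text{for all }u\in\Sigma .
\end{equation}
\end{theorem}
\begin{proof}
By (\ref{I3}), the elapsed time never exceeds
\[
T=\max\{1,\ 800\dist(a,\Sigma)/\|g\|\}=2^{J-1}.
\]
Since $\|S_ta-u\|\le\|a-u\|$ for $u\in\Sigma$, (\ref{I1}) yields (\ref{eq:fejer}).

Consider any finite part of the run. If the call, or one nested in it, enters a round $k\ge1$, then $2^k\le\tau_k\le2T$. Hence $k\le J$, and $\nu_j\le\log_2(6\alpha_j)\le\log_2\tau_j\le J$ in each phase $j\ge1$. Every nesting therefore divides the argument of \Halve{} by at most $B=pK^2J^3$. By Lemma~\ref{lem:depth}, every argument $\vartheta$ that occurs satisfies $B/\vartheta\le\Theta$.

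A call has at most $J^2$ phases with $j\ge1$. Each of them has at most $p^2(4KJ^2/\vartheta)^4$ long iterations, and each long iteration is followed by at most $J$ calls. So a call performs at most $\Theta^4$ long iterations itself and makes at most $\Theta^4$ calls directly. The number of its own short iterations is at most
\[
(J+1)\,2\tau_0/\alpha_0\le32\kappa Jp^3K^2\vartheta^{-9}\le\kappa\Theta^9 .
\]
By Lemma~\ref{lem:depth} there are at most $2\Theta^{4(3r-1)}$ calls in all, and hence at most $4\kappa\Theta^{12r+5}$ iterations. As this holds for every finite part of the run, the call returns.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption A hold. Run nPALM from a state $(z_0,g_0)$, and let $R=\dist(z_0,\Sigma)+\|g_0\|/L$. The whole sequence of PALM iterates converges to a minimizer of $\Psi$. For every $\varepsilon\in(0,1)$, a state with
\[
\|g\|\le\varepsilon LR,\qquad\Psi(z)-\min\Psi\le2\varepsilon LR^2
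\]
is reached after at most
\[
\kappa\,\big(C\,p\,r\log(2/\varepsilon)\big)^{Cr^2}
\]
iterations. In particular, under A1 and A2 alone this holds with $r=n$ and $\kappa=1$.
\end{theorem}
\begin{proof}
Let $a_\ell$ and $\Gamma_\ell\le2^{1-\ell}R$ be the starting point and initial norm of the $\ell$th outermost call. Let $u$ be the minimizer nearest to $z_0$, and set $R_\ell=\|a_\ell-u\|+\Gamma_\ell$. By (\ref{eq:fejer}), $R_{\ell+1}\le(1+2400(K\ell)^{-2})R_\ell$. Hence $R_\ell\le2R$, and by convexity
\[
\Psi(a_\ell)-\min\Psi\le2R\,\Gamma_\ell .
\]
If the method stops, it does so at a minimizer. Otherwise $\{a_\ell\}$ has a cluster point $u^*$, which lies in $\Sigma$ by lower semicontinuity. The last terms in (\ref{eq:fejer}) are summable over $\ell$. Using (\ref{eq:fejer}) with $u^*$, we conclude that all iterates converge to $u^*$.

It remains to count the iterations of the calls with $\Gamma_\ell>\varepsilon R$. For these calls, $\ell\le1+\log_2(1/\varepsilon)$ and $J\le\log_2(3200/\varepsilon)$. Thus $\Theta\le(Cpr\log(2/\varepsilon))^{Cr}$, and Theorem~\ref{thm:halve} gives the bound.
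\end{proof}

All problems in Proposition~\ref{prop:limits} satisfy Assumption~A with $r=1$, $L=2$ and $\mu=1$. On the same problems, the best error among the first $N$ iterates of nPALM is at most $C\exp(-N^{1/C})$.

\section{Application of nPALM to DL}\label{sec:dl}
We turn to the two formulations in \cite{BPS}. Both minimize $H(z)=\|\Phi(z)\|_F^2$, where
\[
\Phi(D,X)=DX-Y\qquad\text{or}\qquad\Phi(G_1,G_2,G_3,X)=(I\otimes G_1)G_2G_3X-Y .
\]
The columns of $D$ and $G_3$ have unit norm, those of $G_1$ and $G_2$ are orthonormal, and each column of $X$ has at most $k_0$ nonzero entries. Thus $p=2$ or $p=4$, the $f_i$ are indicator functions, and the proximal maps are projections. These problems are not convex, but Theorem~\ref{thm:halve} applies to their linearizations.

We call a feasible point $\bar z$ with $\Phi(\bar z)=0$ \emph{regular} if two conditions hold. First, each column of $\bar X$ has exactly $k_0$ nonzero entries, so that near $\bar z$ the feasible set is a product $M$ of smooth manifolds. Second, the restriction of $\Phi$ to $M$ has constant rank near $\bar z$.

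Let $T$ be the tangent space of $M$ at $\bar z$. Let $A=\nabla^2H(\bar z)=2\Phi'(\bar z)^T\Phi'(\bar z)$, and let $A_T$ be its compression to $T$, which we assume to be nonzero. By the constant rank theorem, the exact factorizations near $\bar z$ form a manifold $\Sigma$ whose tangent space at $\bar z$ is $Z=\ker A_T$. A state is now a pair $(z,g)$ with $z\in M$ and $g-\nabla H(z)$ normal to $M$ at $z$. Formula (\ref{eq:sub}) again produces such pairs.

\begin{theorem}\label{thm:dl}
Let $\bar z$ be regular, $L\ge\|A\|_2$ and $0<\mu\le L$. Let $\eta$ be the smallest positive eigenvalue of $A_T$, and suppose that at most $r$ eigenvalues of $A_T$ lie in $(0,\mu)$, where $r\ge1$. Call \Halve$(K^{-2})$ repeatedly, as long as $g\neq0$, starting from a state sufficiently close to $(\bar z,0)$. Then each call halves $\|g\|$ within
\[
\frac L\mu\Big(C\,r\log\frac{2L}\eta\Big)^{Cr^2}
\]
iterations, and the iterates converge to an exact factorization.
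\end{theorem}
\begin{proof}
Let $\bar\Psi(\zeta)=\frac12\langle\zeta,A\zeta\rangle$ for $\zeta\in T$ and $\bar\Psi=+\infty$ elsewhere. Since $T$ is a product of subspaces, $\bar\Psi$ has the form (\ref{eq:pb}). It satisfies Assumption~A, with $E$ spanned by the eigenvectors of $A_T$ whose eigenvalues lie in $(0,\mu)$. Its set of minimizers is $Z$, and $\|\bar g\|\ge\eta\dist(\zeta,Z)$ for all $\bar g\in\partial\bar\Psi(\zeta)$. Hence $J\le\log_2(1600/\eta)$ in Theorem~\ref{thm:halve}. So any call of \Halve$(K^{-2})$ on $\bar\Psi$ returns within a number $N_0$ of iterations of the stated size.

We claim that for every state $(z,g)$ close enough to $(\bar z,0)$ with $g\neq0$, the following holds. The call on the DL problem returns within $N_0$ iterations, all its iterates stay within $7\|g\|/\eta$ of $z$, and $\dist(z,\Sigma)\le7\|g\|/\eta$.

Suppose that the claim fails along a sequence $(z^k,g^k)\to(\bar z,0)$. Let $y^k\in\Sigma$ be nearest to $z^k$, and let $\delta_k=\|z^k-y^k\|+\|g^k\|$. After passing to a subsequence, $(z^k-y^k,g^k)/\delta_k\to(\zeta,\bar g)$, where
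\[
\zeta\in T\cap Z^\perp,\qquad\bar g\in\partial\bar\Psi(\zeta),\qquad\|\zeta\|+\|\bar g\|=1 .
\]
In particular $\|\bar g\|\ge\eta/2$. Up to the tests that follow iteration $N_0$, there are only finitely many possible sequences of test outcomes and block choices. We may assume that this sequence is the same for all $k$. Then so are the stepsizes and the clock.

Uniformly for bounded $x$, we have
\[
\nabla H(y^k+\delta_kx)/\delta_k\to Ax,\qquad\big(P_M(y^k+\delta_kx)-y^k\big)/\delta_k\to P_Tx ,
\]
where $P_M$ and $P_T$ are the projections, which act blockwise. The rescaled states therefore converge to PALM states for $\bar\Psi$. The tests on $\|g\|$ and the block choices are homogeneous, so they remain valid in the limit up to ties. By Remark~\ref{rem:ties}, the limit is an admissible call on $\bar\Psi$, and the common sequence of outcomes contains its return. By (\ref{eq:fejer}) with $u=0$, its iterates stay within $3\le6\|\bar g\|/\eta$ of $\zeta$. Also $\|\zeta\|\le\|\bar g\|/\eta$. Thus the claim holds for large $k$, a contradiction.

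Each call halves $\|g\|$. If the initial state $(z_0,g_0)$ is close enough to $(\bar z,0)$, induction shows that all iterates stay within $14\|g_0\|/\eta$ of $z_0$, so that the claim applies to every call. The displacements during successive calls are bounded by a geometric sequence, and so are the distances from $\Sigma$. Hence the iterates converge to a point of $\Sigma$.
\end{proof}

\section{Conclusions}\label{sec:concl}
The algebraic rates of PALM on convex problems come from its stepsizes rather than from its search directions. Stepsizes computed from the iteration history give polylogarithmic complexity for any number of blocks and any convex proximal terms. Near regular solutions of the matrix and tensor-train DL problems, they make the cost of a fixed number of small eigenvalues polylogarithmic.

The results are theoretical. The constants are far too large for nPALM to be practical as stated, and we report no experiments. The bounds do not improve on dimension-free rates when $r$ is large compared with $\log(1/\varepsilon)$. Some dependence on $r$ is unavoidable, by the lower bounds for first-order methods in high dimension \cite{NY}. We do not know whether the power of the logarithm must grow with $r$, or whether rates faster than algebraic are possible for all nonconvex semi-algebraic problems.

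\appendix
\section{Tools for the subgradient flow}\label{app:flow}
Let $\Psi$ be proper, lower semicontinuous and convex, let $z,u\in{\rm dom}\,\partial\Psi$, and let $t>0$. The following facts are in \cite[Chapter III]{Bre}. The maps $S_t$ form a nonexpansive semigroup on ${\rm dom}\,\partial\Psi$. The curve $t\mapsto S_tz$ is Lipschitz, and its speed $\sigma(S_tz)$ is nonincreasing. The function $t\mapsto\Psi(S_tz)$ is Lipschitz, with derivative $-\sigma(S_tz)^2$ almost everywhere. In particular,
\begin{equation}\label{F1}
\|S_tz-S_tu\|\le\|z-u\|,\qquad\sigma(S_tz)\le\sigma(z),\qquad\|S_tz-z\|\le t\,\sigma(z).
\end{equation}
For almost every $s\le t$, convexity gives
\[
\tfrac12\tfrac{d}{ds}\|S_sz-u\|^2\le\Psi(u)-\Psi(S_sz)\le\Psi(u)-\Psi(S_tz)-(t-s)\sigma(S_tz)^2 .
\]
Integrating over $[0,t]$, we obtain
\begin{equation}\label{F2}
\|S_tz-u\|^2+2t\big(\Psi(S_tz)-\Psi(u)\big)+t^2\sigma(S_tz)^2\le\|z-u\|^2 .
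\end{equation}
Since $\Psi(S_tz)-\Psi(u)\ge-\sigma(u)\|S_tz-u\|$, the first two terms sum to at least $-t^2\sigma(u)^2$. Hence
\begin{equation}\label{F3}
\sigma(S_tz)\le\sigma(u)+\|z-u\|/t .
\end{equation}
Taking $u=S_tz$ in (\ref{F2}) for the lower bound, and using (\ref{F1}) for the upper bound, we get
\begin{equation}\label{F4}
t\,\sigma(S_tz)\le\|S_tz-z\|\le2\|z-u\|+t\,\sigma(u).
\end{equation}
Finally, (\ref{F2}) at a time $s\le t$ with $u=S_tz$ gives $\|S_sz-S_tz\|\le\|z-S_tz\|$, so that
\begin{equation}\label{F5}
\|S_sz-z\|\le2\|S_tz-z\|\qquad\text{for }0\le s\le t .
\end{equation}

\end{document}
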